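# Tight Bounds for Exploration Before and After Reward Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration in episodic finite-horizon Markov decision processes (MDPs) when rewards are designed one after another by someone who sees the collected data, and the learner may return to the environment after each reward is revealed. Reward-free exploration serves such rewards with $\widetilde O(S^2AH^3/\epsilon^2)$ episodes collected in advance, while solving one task from scratch takes $\widetilde O(SAH^3/\epsilon^2)$. We characterize the trade-off between episodes collected before and after reward design, up to logarithmic factors and one low-order term.

When the learner must compete with all policies, the trade-off is *all-or-nothing*: below the reward-free budget, neither pretraining nor earlier tasks make a new task cheaper. When each task comes with a short menu of candidate policies, a new rate appears. An efficient algorithm serves all but a small constant fraction of arbitrarily many tasks with $\widetilde O(S^{3/2}AH^3/\epsilon^2)$ episodes in total, and this is optimal for small $\epsilon$. The algorithm audits its model at random and repairs it along the directions in which it is caught making errors.

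## 1 Introduction

Exploration is expensive, and in reinforcement learning (RL) the reward is often unsettled when the data are collected. An engineer writes a reward, watches the resulting trajectories, and writes another. Jin et al. (2020) gave this loop as a motivation for exploring without rewards.

Most of the resulting theory concerns a two-phase protocol, in which the learner never returns to the environment. In the loop itself, the learner can return. We determine what this is worth in a tabular MDP with $S$ states, $A$ actions, horizon $H$ and accuracy $\epsilon$.

**Reward-free exploration (RFE).** In RFE one dataset must yield an $\epsilon$-optimal policy for every reward, including rewards chosen after inspecting that dataset. Ménard et al. (2021) achieve this with $\widetilde O(S^2AH^3/\epsilon^2)$ episodes. Ridel and Cohen (2026) prove a matching lower bound for time-inhomogeneous MDPs.

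**Reward-agnostic exploration (RAE).** If the rewards come from a polynomial-size class fixed independently of the data (Zhang et al., 2020), the leading term drops to $\widetilde O(SAH^3/\epsilon^2)$ (Li et al., 2024; Ridel and Cohen, 2026). For $M$ rewards known in advance, Chen and Zhang (2026) obtain $\widetilde O(SAH^3\log M/\epsilon^2)$ with no low-order term. The factor $S$ between RAE and RFE is therefore a cost of overfitting. One might hope to explore at an intermediate budget, and then spend a few fresh episodes correcting whatever each reward has overfitted.

**Online reinforcement learning.** Closest to our setting is the work of Wu et al. (2021) on time-homogeneous MDPs, where an adversary reveals a new reward before each of $T$ episodes. For unrestricted rewards they give upper and lower regret bounds of order $\sqrt{S^2AH^2T}$. These bounds do not account for pretraining or for the number of reward changes. When the comparator is a single fixed policy, regret against adversarial rewards grows only as $\sqrt S$ (Li and Tsuchiya, 2026).

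**Additional related work.** Fine-tuning has been studied starting from a reference policy (Xie et al., 2021), from offline data (Li et al., 2023), and from a distribution over environments (Ye et al., 2023). In those works the reward does not depend on the data. Adaptive data analysis (Dwork et al., 2015; Woodworth et al., 2018) allows data-dependent queries, but relies on hiding the sample from the analyst. Here every trajectory is public.

Table 1 collects the relevant rates.

| Rewards | Comparator | Paper | Total episodes |
|---|---|---|---|
| Polynomial class, independent of the data | All policies | Ridel and Cohen (2026) | $\frac{SAH^3}{\epsilon^2}+\frac{S^2AH^4}{\epsilon}$ |
| $M\le 2^S$, known in advance | All policies | Chen and Zhang (2026) | $\log M\cdot\frac{SAH^3}{\epsilon^2}$ |
| Arbitrary, no later episodes | All policies | Ménard et al. (2021); Ridel and Cohen (2026) | $S\cdot\frac{SAH^3}{\epsilon^2}$ |
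| $M$ adaptive | All policies | **This paper** | $\min\{M,S\}\cdot\frac{SAH^3}{\epsilon^2}$ |
| Arbitrarily many, adaptive | Menu of $2\le L\le S$ | **This paper** | $\min\{\sqrt{SL},\frac{LH^2}{\epsilon^2}\}\cdot\frac{SAH^3}{\epsilon^2}$ |

*Table 1: Sample complexity at a constant failure rate, omitting constants and logarithmic factors. The last four rows have matching lower bounds.*

**Our contributions.** First, we give an **algorithm** (Section 3.2) that evaluates and selects among policies for an unlimited stream of adaptively designed rewards. Its cost is proportional to $S^{3/2}$, and at fixed $\epsilon/H$ it is nearly linear in $S$.

Second, we prove a **tight lower bound** (Section 6) that covers every split of the budget, number of tasks and menu size. For $\epsilon$-optimal planning it rules out the hope above: below the RFE budget, each task costs as much as it would with no data. The RFE lower bound corresponds to one task and no later episodes.

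**Our focus.** We consider finite-horizon tabular MDPs and worst-case designers. The lower bound relies on the designer seeing the trajectories.

## 2 Preliminaries

An MDP has $S\ge2$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. A random initial state can be modeled by one extra step. Each triple $x=(s,a,h)$ has an unknown next-state distribution $P_x$, which we call a *row*. A reward assigns a number $r_h(s,a)\in[0,1]$ to each triple.

For a policy $\pi$, let $V_r^\pi$ be its expected return and $\mu^\pi(x)$ its probability of visiting $x$. For Markov $\pi$ and an estimated model $\hat P$, let $\hat V_h,\hat Q_h$ be the value and $Q$-functions of $(r,\pi)$ under $\hat P$. We set $\hat V_{H+1}=0$ and $\hat V_r^\pi=\hat V_1(s_1)$.

For $\epsilon\in(0,H]$ and $\delta\in(0,1)$ we write

$$
n=SAH,\qquad \gamma=\epsilon/H,\qquad b=\gamma^{-2},\qquad \iota=\ln(e\,nb/\delta).
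$$

Thus $b$ is the cost of evaluating one policy, $nb$ is the RAE rate, and $Snb$ is the RFE rate. The notation $\widetilde O$ hides polylogarithmic factors. Our upper bounds use three known results.

**Theorem 2.1** (Ménard et al., 2021). *For $\epsilon\le1$, there is an algorithm that plays $\widetilde O(Snb)$ episodes and then, with probability $1-\delta$, returns an $\epsilon$-optimal policy for every reward.*

**Theorem 2.2** (Zhang et al., 2024). *For a fixed reward, there is an algorithm with regret $\widetilde O(\sqrt{SAH^3T})$ over any number $T$ of episodes, with probability $1-\delta$. In particular, $\widetilde O(nb)$ episodes give an $\epsilon$-optimal mixture of policies.*

**Theorem 2.3** (Ridel and Cohen, 2026, Theorem 4.2). *For $\epsilon\le1$, one can find a policy $\pi_{\rm exp}$ in $O(S^2AH^4\iota^3/\epsilon)$ episodes such that, with probability $1-\delta$, some set $\psi$ of triples satisfies, for all $\pi$,*

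$$
\sum_{x\in\psi}\frac{\mu^\pi(x)}{\mu^{\pi_{\rm exp}}(x)}=O(n\iota^2),\qquad \sum_{x\notin\psi}\mu^\pi(x)=O(\gamma).
$$

## 3 Problem Formulation and Main Results

The learner first plays *pretraining* episodes. A *designer* then posts $M$ tasks, one at a time. A task consists of a reward $r$ and a *menu* $\Pi$ of at most $L$ Markov policies. After seeing it, the learner may play more episodes, and then answers with any policy $\hat\pi$. The task is *failed* if

$$
V_r^{\hat\pi}<\sup_{\pi\in\Pi}V_r^\pi-\epsilon .
$$

We allow $L=\infty$, which includes the usual goal of $\epsilon$-optimality, and write $\bar L=\min\{L,n\}$.

A designer is any randomized rule for choosing the next task from the past, including all trajectories and answers. The learner does not know this rule.

A pair $(K,N)$ is *achievable* if one learner satisfies the following in expectation, for every MDP and every designer:

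- it plays at most $K$ pretraining episodes;
- it plays at most $N$ later episodes in total;
- it fails at most $\delta M$ tasks.

As in RFE, this order of quantifiers lets the rewards depend on both $P$ and the data.

### 3.1 Main results

Our first result is an upper bound that does not depend on the number of tasks.

**Proposition 3.1.** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $L\le\delta S$. For every $M$, the pair $(0,N)$ is achievable with*

$$
N=O\!\left(\frac{SAH^3\iota^2}{\epsilon^2}\,\min\left\{\sqrt{\frac{SL}{\delta}},\ \frac{LH^2}{\delta\epsilon^2}\right\}\right).
$$

*If $\epsilon\le1$ and $0<K\le Snb$, then after $K+O(S^2AH^4\iota^3/\epsilon)$ pretraining episodes it suffices to take*

$$
N=O\!\left(\frac{SLn^2b^2\iota^5}{\delta K}\right).
$$

*In both cases, on all but an expected $\delta$-fraction of tasks, the learner also reports the value of every policy in the menu to within $\epsilon/2$.*

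Sections 4 and 5 contain the analysis. Our second result is the matching lower bound.

**Proposition 3.2.** *There are universal constants $c,C>0$ with the following property. Let $A,L\ge2$, $S\ge C\ln^2(SAH)$, $H\ge C\ln S$, $\epsilon\le cH$ and $\delta\le1/18$. Every achievable pair $(K,N)$ satisfies at least one of*

$$
K+N> c\,Snb,\tag{1}
$$

$$
N> c\,M\bar Lb,\tag{2}
$$

$$
N\,(K+N+Sn)> c\,S\bar Ln^2b^2/\delta.\tag{3}
$$

These are the costs of three strategies: reward-free exploration, solving every task from scratch, and our algorithm.

**Corollary 3.3.** *Assume the conditions of Proposition 3.2 and $\epsilon\le1$. The following hold up to polylogarithmic factors.*

*(a) For $L\ge S$, and in particular for $\epsilon$-optimal planning, $(K,N)$ is achievable if and only if (1) or (2) holds.*

*(b) For every $L$, the least achievable total $K+N$ is*

$$
\frac{H^2}{\epsilon^2}\cdot\min\left\{M\bar L,\quad SAH\sqrt{\frac{S\bar L}{\delta}},\quad \frac{SAH^3\bar L}{\delta\epsilon^2},\quad S^2AH\right\}.
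$$

*(c) Each of (1)–(3) is sufficient for achievability, where (3) is granted $\widetilde O(S^2AH^4/\epsilon)$ extra pretraining episodes.*

For example, suppose the learner pretrains for $S^{1.99}AH^3/\epsilon^2$ episodes, with $S$ large. A single reward can still force $\Omega(SAH^3/\epsilon^2)$ further episodes.

The lower bound also applies to online learning. It shows that discarding all data at each reward change is minimax optimal, although the dynamics never change.

**Corollary 3.4.** *Let $S,A,H$ be as in Proposition 3.2. An adaptive adversary reveals a reward before each of $T$ episodes and changes it fewer than $M\le S$ times. Regret is measured against the optimal policy of each episode. If $T$ exceeds a large enough constant times $MSAH$, the minimax expected regret is $\widetilde\Theta(\sqrt{MSAH^3T})$.*

Both corollaries are proved in Appendix D.

### 3.2 Algorithm Overview

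The algorithm keeps a model $\hat P$, a weight $w_x$ for each row, and the number $\nu_x$ of transitions observed from $x$. Its parameters are a target sample size $t\ge1$ and an audit probability $p$. Set

$$
\rho=\gamma\delta/500,\qquad B_0=\lceil32b\ln(2L/\rho)\rceil,\qquad B=\lceil100Lb/\delta\rceil .
$$

> **Algorithm 1: Meta-Algorithm**
>
> 1. Set $w_x\gets S$ and $\hat P_x\gets$ uniform for all $x$. Play the pretraining episodes, if any, and call Refresh.
> 2. For each task $(r,\Pi)$:
>    1. **Answer** with the values $\hat V_r^\pi$, $\pi\in\Pi$, and a policy in $\Pi$ that maximizes them.
>    2. With probability $p$, **audit**: play each $\pi\in\Pi$ for $B_0$ episodes and compute its average return $\bar V^\pi$.
>    3. If the audit finds a policy with $|\bar V^\pi-\hat V_r^\pi|>3\epsilon/8$, **repair**: run Algorithm 2 on one such $\pi$, with $\lambda=(\gamma/8)\operatorname{sign}(\bar V^\pi-\hat V_r^\pi)$. Then call Refresh.
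>
> *Refresh.* For each $x$, while $w_x<t$ and $\nu_x\ge2w_x-S$: double $w_x$, and reset $\hat P_x(s')\gets(1+Y_{s'})/w_x$, where $Y_{s'}$ counts $s'$ among the first $w_x-S$ transitions from $x$.

**Step 1: Dynamics estimation.** Refresh installs an add-one estimate of a row whenever its data have roughly doubled. Without pretraining, all data come from policies that the designer asks about.

**Step 2: Auditing.** The audit coin is tossed after the task is posted. An inaccurate answer is therefore caught with probability about $p$, whatever the designer knows.

**Step 3: Model repair.** The saving comes from this step. A repair moves the model in the direction of the detected error, which removes that error without collecting enough data to re-estimate whole rows.

Updating a model only when a query exposes an error, and counting updates with a relative-entropy potential, is the idea behind private multiplicative weights (Hardt and Rothblum, 2010). Multicalibration (Hébert-Johnson et al., 2018) uses a similar audit loop. Here the updates start from an empirical model and act on each row at its own rate.

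### 3.3 Main idea: counting the errors of a model

The following calculation is informal. A row estimated from $t$ samples has KL error about $S/t$. RFE makes this error smaller than $1/b$, so that no reward can expose a value error of $\epsilon$. This needs $t\approx Sb$.

For smaller $t$, such rewards exist. However, each exposed error accounts for about $1/b$ of the KL error, so a row can be repaired only about $Sb/t$ times. If a $\delta$-fraction of tasks expose errors, then catching one costs about $Lb/\delta$ episodes. Over $n$ rows the total is

$$
nt+n\cdot\frac{Sb}{t}\cdot\frac{Lb}{\delta},
$$

which is minimized at $t=b\sqrt{SL/\delta}$.

For full planning, the error may sit in a row that the learner believes is useless. Catching it then means searching all $n\ge S$ rows, and the saving disappears.

## 4 Model repair

Fix $r$, $\pi$ and $\lambda$. Along a trajectory, let $G_h=\sum_{j<h}r_j(s_j,a_j)$ and define

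$$
Z_h=1+\frac\lambda H\big(G_h+\hat V_h(s_h)-\hat V_r^\pi\big),\qquad
Z_h'=1+\frac\lambda H\big(G_h+\hat Q_h(s_h,a_h)-\hat V_r^\pi\big).
$$

Both lie in $[1-|\lambda|,1+|\lambda|]$, and $Z_1=1$. Write $Z_{h+1}(s')$ for the value of $Z_{h+1}$ when $s_{h+1}=s'$. For $x=(s_h,a_h,h)$, the Bellman equation shows that

$$
\tilde P(s')=\hat P_x(s')\,\frac{Z_{h+1}(s')}{Z_h'}\tag{4}
$$

is a probability distribution. It is a Doob transform of the row, tilted toward higher returns if $\lambda>0$ and lower returns if $\lambda<0$.

> **Algorithm 2: Repair**
>
> 1. Set $\eta_x\gets t/(Bw_x)$ and $k_x\gets0$ for all $x$.
> 2. Repeat $B$ times:
>    1. Play one full episode of $\pi$.
>    2. Scan its triples $x$ in order. If $(k_x+1)\eta_x>1$, declare the episode *cut* at $x$ and stop scanning. Otherwise increment $k_x$ and store the row (4) as $\tilde P_{x,k_x}$.
>    3. If more than $\gamma B/100$ episodes have been cut, *abort* the loop.
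> 3. For all $x$, set $\hat P_x\gets(1-k_x\eta_x)\hat P_x+\eta_x\sum_{i\le k_x}\tilde P_{x,i}$.

The model is unchanged until the last line. We measure progress by the potential

$$
\Phi=\sum_x w_x\,\mathrm{KL}(P_x\,\|\,\hat P_x)\ \ge 0 .
$$

**Theorem 4.1.** *Condition on the past at the start of a repair. Let $\Delta=(V_r^\pi-\hat V_r^\pi)/H$, and let $\Phi'$ be the potential after Algorithm 2. Then $\mathbb E[\Phi-\Phi']\ge-t\gamma/6$. If $\lambda\Delta\ge\gamma^2/32$, then*

$$
\mathbb E[\Phi-\Phi']\ge\frac{t\gamma^2}{128}\big(1-2\Pr[\text{abort}]\big).
$$

**Analysis and proof sketch.** The *gain* of a stored row $\tilde P_{x,i}$ is

$$
\mathbb E_{s'\sim P_x}\ln\frac{\tilde P_{x,i}(s')}{\hat P_x(s')}.
$$

The proof combines two lemmas.

**Lemma 4.2.** *$\Phi-\Phi'$ is at least $t/B$ times the total gain of all stored rows.*

**Lemma 4.3.** *Conditioned on the earlier episodes, the rows stored in one episode have expected total gain at least $\lambda\Delta-\lambda^2-3|\lambda|\Pr[\text{cut}]$.*

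The first lemma holds because $w_x\eta_x$ is the same for all rows. The second holds because the ratios in (4) telescope along a trajectory. It needs no accuracy of $\hat P$ and loses no factor of $H$. The proofs are in Appendix A.

## 5 Dynamics Estimation and Auditing

It remains to bound the potential supplied by Refresh and the number of aborted repairs.

**Lemma 5.1.** *The initial potential plus all increases caused by Refresh has expectation at most $\bar\Phi=Sn(\ln S+2\log_2t)$.*

**Lemma 5.2.**

*(a) At most $n\lceil t/B\rceil\log_2t$ repairs abort, and none do if $t\le S$.*

*(b) Let $\epsilon\le1$. Suppose pretraining runs the algorithm of Theorem 2.3, with $\epsilon$ and $\delta$ scaled by small constants, and then plays $\pi_{\rm exp}$ for $\lceil K\rceil$ episodes. Suppose $t\le K/(C_0n\iota^3)$ for a large enough constant $C_0$. Then, on a pretraining event of probability at least $1-\delta/40$, every repair aborts with conditional probability at most $1/4$.*

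Part (a) holds because an aborted repair has collected many new samples of some row. Part (b) holds because a well-covered row is rarely overloaded.

With Theorem 4.1, these lemmas limit the expected number of repairs to about $Snb\iota/t$. We choose $p$ so that the expected number of audits is larger than this by a factor of order $1/\delta$. Appendix B proves the lemmas and Proposition 3.1.

Answering a task takes $O(LS^2AH)$ arithmetic operations. A repair takes $O(S^2AH)$ operations, plus $O(S)$ per transition.

## 6 Lower bound for adaptive reward design

This section outlines the proof of Proposition 3.2. The full argument is in Appendix C.

The environment follows Jin et al. (2020) and Ridel and Cohen (2026), with waiting states as in Domingues et al. (2021). In each episode the learner selects one of $\Theta(SAH)$ *arms*. Arm $x$ leads to a nearly uniform distribution over $2d=\Theta(S)$ absorbing states, perturbed by a hidden vector $\theta_x\in\{\pm1\}^d$. Rewards are indexed by $\sigma\in\{\pm1\}^d$, and the value of arm $x$ increases with $\langle\theta_x,\sigma\rangle$.

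The new ingredient is the designer. It picks an arm $X$ and correlates $\sigma$ with the *posterior residual* $\theta_X-\mathbb E[\theta_X\mid\text{data}]$. This resembles the correlation attacks of adaptive data analysis (Hardt and Ullman, 2014). The resulting reward has three properties.

1. Arm $X$ is the best arm by a margin of $3\epsilon$, as long as most of $\theta_X$ remains unknown.
2. Given the data, $\sigma$ is exactly uniform whichever arm was picked. The reward and the old data together therefore say nothing about $X$, and the learner must search the menu with fresh episodes.
3. A weak correlation reveals little about $\theta_X$, so one arm can be used many times.

The first two properties give the all-or-nothing law. The third gives condition (3), and with it the exponent $3/2$.

## 7 Conclusion

When rewards are designed in view of the data and the learner must plan near-optimally, nothing improves substantially on the better of reward-free exploration and starting over. Testing and comparing candidate policies is cheaper: for short menus, the factor $S$ that separates RFE from RAE becomes at most $\sqrt S$.

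One question remains. Our lower bound uses a designer whose rule is unknown to the learner. We do not determine the cost of $\epsilon$-optimal planning when the rule is arbitrary but known in advance.

## A Omitted details for Section 4

All rows of $\hat P$ have full support at all times, so $\Phi$ is finite.

### A.1 Lemma 4.2 proof

The cutting rule ensures $k_x\eta_x\le1$. The new row $\hat P'_x$ is therefore a convex combination of the old row and the stored rows. Concavity of the logarithm gives

$$
\ln\frac{\hat P'_x(s')}{\hat P_x(s')}\ge\eta_x\sum_{i\le k_x}\ln\frac{\tilde P_{x,i}(s')}{\hat P_x(s')}.
$$

Average over $s'\sim P_x$, multiply by $w_x$ and sum over $x$. The left side becomes $\Phi-\Phi'$, and on the right $w_x\eta_x=t/B$. ∎

### A.2 Lemma 4.3 proof

Let $\tau$ be the step at which the episode is cut, or $H+1$ if it is not cut. Put $Z'_{H+1}=Z_{H+1}$.

The event $\{h<\tau\}$ is determined before $s_{h+1}$ is drawn. Hence the expected total gain equals $\mathbb E\sum_{h<\tau}\ln(Z_{h+1}/Z'_h)$. Since $Z_1=1$,

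$$
\sum_{h<\tau}\ln\frac{Z_{h+1}}{Z'_h}=\ln Z'_\tau-\sum_{h\le\min\{\tau,H\}}\ln\frac{Z'_h}{Z_h}.
$$

The event $\{h\le\tau\}$ is determined before $a_h$ is drawn, and $Z'_h$ has conditional mean $Z_h$ over this draw. By Jensen's inequality, the last sum has nonpositive expectation. The expected gain is thus at least $\mathbb E\ln Z'_\tau$.

If the episode is cut, then

$$
\ln Z'_\tau\ge\ln Z_{H+1}-\ln\frac{1+|\lambda|}{1-|\lambda|}\ge\ln Z_{H+1}-3|\lambda|.
$$

Otherwise $Z'_\tau=Z_{H+1}$. Finally, $\mathbb E Z_{H+1}=1+\lambda\Delta$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Therefore $\mathbb E\ln Z_{H+1}\ge\lambda\Delta-\lambda^2$. ∎

### A.3 Theorem 4.1 proof

Let $B'\le B$ be the number of episodes played. Since $\gamma B\ge100$, at most $\gamma B/100+1\le\gamma B/50$ of them are cut. Also $3|\lambda|\gamma/50\le\gamma^2/128$.

Whether an episode is played depends only on earlier episodes, so Lemmas 4.2 and 4.3 give

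$$
\mathbb E[\Phi-\Phi']\ge t\left((\lambda\Delta-\lambda^2)\,\frac{\mathbb E B'}{B}-\frac{\gamma^2}{128}\right).
$$

As $|\Delta|\le1$, this is at least $-t(\gamma/8+\gamma^2/64+\gamma^2/128)\ge-t\gamma/6$.

If $\lambda\Delta\ge\gamma^2/32$, then $\lambda\Delta-\lambda^2\ge\gamma^2/64$. The second claim follows from $\mathbb EB'\ge B(1-\Pr[\text{abort}])$. ∎

## B Omitted details for Section 5

### B.1 Lemma 5.1 proof

A uniform row contributes at most $S\ln S$ to the initial potential.

For the later rows, generate in advance an i.i.d. sequence of successors for each $x$, and let the $i$-th visit to $x$ use the $i$-th entry. For $w=2^jS$ with $j\ge1$, let $\hat P_x^{(w)}$ be the add-one estimate from the first $w-S$ entries. It is defined whether or not the algorithm ever installs it.

We use the classical bound for this estimator (see Catoni, 2004). If $Y\sim\mathrm{Bin}(m,q)$ with $q>0$, then $\mathbb E[1/(Y+1)]\le1/((m+1)q)$. Jensen's inequality gives

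$$
\mathbb E\,\mathrm{KL}\big(P_x\|\hat P_x^{(w)}\big)\le\ln\frac{w}{w-S+1}\le\frac{S}{w-S}\le\frac{2S}{w}.
$$

Installing this row increases $\Phi$ by at most the nonnegative quantity $w\,\mathrm{KL}(P_x\|\hat P_x^{(w)})$. It is installed at most once, and only if $2^{j-1}S<t$, which implies $j\le\log_2t$. Sum over all $x$ and all such $j$. ∎

### B.2 Lemma 5.2 proof

If an episode is cut at $x$, then the repair has visited $x$ more than $Bw_x/t$ times. A repair visits a triple at most $B$ times, so this forces $w_x<t$.

**(a)** If $t\le S$, no cut is possible. In general, charge each aborted repair to a pair $(x,w_x)$ at which it had a cut.

When $x$ receives weight $w$, we have $\nu_x\ge w-S$. After $\lceil t/B\rceil$ charges to $(x,w)$, we have $\nu_x\ge2w-S$, and Refresh doubles the weight. Each $x$ takes at most $\log_2t$ weights below $t$. This gives the bound.

**(b)** With suitable scaling, Theorem 2.3 holds with probability $1-\delta/80$ and gives $\sum_{x\notin\psi}\mu^\pi(x)\le\gamma/800$.

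By a Chernoff bound and a union bound, with probability $1-\delta/80$ the pretraining counts satisfy

$$
\nu_x+1\ge\frac{K\mu^{\pi_{\rm exp}}(x)}{8\ln(80n/\delta)}\qquad\text{for all }x.
$$

The inequality is trivial when the right side is at most $1$. Assume both events hold.

After the first Refresh, any row with $w_x<t$ has $2w_x>\nu_x+S$, and weights never decrease. By Markov's inequality, the probability that a repair has any cut in $\psi$ is at most

$$
\sum_{x\in\psi:\,w_x<t}\frac{t\,\mu^\pi(x)}{w_x}=O\!\left(\frac{tn\iota^3}{K}\right)\le\frac18 .
$$

The expected number of its episodes that leave $\psi$ is at most $\gamma B/800$. This number exceeds $\gamma B/100$ with probability at most $1/8$. If neither event occurs, the repair does not abort. ∎

### B.3 Proposition 3.1 proof

Call a task *bad* if $|V_r^\pi-\hat V_r^\pi|>\epsilon/2$ for some $\pi$ in its menu. A task that is not bad is not failed.

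Call an audit *accurate* if $|\bar V^\pi-V_r^\pi|\le\epsilon/8$ for all $\pi\in\Pi$. By Hoeffding's inequality, each audit is accurate with conditional probability at least $1-\rho$. An accurate audit of a bad task triggers a repair. Every repair triggered by an accurate audit has $\lambda\Delta\ge(\gamma/8)(\gamma/4)=\gamma^2/32$.

Let $J=pM$ be the expected number of audits. Let $R$ be the expected number of repairs triggered by accurate audits, and $R'$ the expected number of these that abort. Since $\Phi\ge0$, Theorem 4.1 and Lemma 5.1 give

$$
\frac{t\gamma^2}{128}(R-2R')-\rho J\,\frac{t\gamma}{6}\le\bar\Phi .
$$

Hence

$$
R\le2R'+\frac{128\,b\,\bar\Phi}{t}+\frac{\delta J}{20}.\tag{5}
$$

We use three choices of $t$. Each is at most $Sb$, so $\bar\Phi=O(Sn\iota)$.

1. **No pretraining, $t=S$.** Here $R'=0$.
2. **No pretraining, $t=b\sqrt{SL/\delta}$.** Here $t/B\le\sqrt{\delta S/L}=Sb/t$, and $Sb/t\ge1$ because $L\le\delta S$. Lemma 5.2(a) gives $R'=O(Snb\iota/t)$.
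3. **Pretraining as in Lemma 5.2(b), $t=\max\{S,\,K/(C_0n\iota^3)\}$.** The audit coins are independent of pretraining, so Lemma 5.2 gives $R'\le R/4+\delta J/40$.

In each case, (5) yields $R\le O(Snb\iota/t)+\delta J/5$. Set $J=C_1Snb\iota/(\delta t)$ for a large enough constant $C_1$, so that $R\le\delta J/2$.

If $J\le M$, run Algorithm 1 with $p=J/M$. Then

$$
p(1-\rho)\,\mathbb E[\#\text{bad tasks}]\le R\le\delta pM/2,
$$

so at most $\delta M$ tasks are bad in expectation. The expected number of episodes after pretraining is at most

$$
JLB_0+(R+\rho J)B=O(JLb\iota)=O\!\left(\frac{SLnb^2\iota^2}{\delta t}\right).\tag{6}
$$

If $J>M$, audit every task and answer using the values $\bar V^\pi$. Each answer is then accurate with probability at least $1-\rho$, and the cost is again bounded by (6).

Substituting the three choices of $t$ into (6) proves the proposition. ∎

## C Lower bound for adaptive reward design

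Suppose that a learner achieves $(K,N)$ while (1), (2) and (3) all fail. We construct a random MDP and a designer against which it fails more than $\delta M$ tasks in expectation. This contradicts its guarantee for each fixed MDP.

### C.1 The environment

Let $W$ be the largest power of two that is at most $S/2$. Let $d=\lfloor S/4\rfloor$ and $H_0=\lfloor H/2\rfloor$.

There are waiting states $u_1,\dots,u_W$, with $s_1=u_1$, and absorbing states $z_{i,\xi}$ for $i\in[d]$ and $\xi\in\{\pm1\}$. Any remaining states are unreachable.

- At steps $h\le\log_2W$, action $1$ moves from $u_i$ to $u_{2i-1}$ and every other action moves to $u_{2i}$, for $i\le2^{h-1}$.
- At steps $\log_2W<h\le H_0$, action $1$ stays at $u_i$. Each triple $x=(u_i,a,h)$ with $a\ne1$ is an *arm*.
- After step $H_0$, every state is absorbing.

The number of arms is $n'=W(A-1)(H_0-\log_2W)$, and $n/32\le n'\le n$. An episode pulls at most one arm. Arm $x$ has the row

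$$
P_x(z_{i,\xi})=\frac{1+\xi\beta\theta_{x,i}}{2d},
$$

where the $\theta_{x,i}$ are independent uniform signs and $\beta$ is fixed below.

For $\sigma\in\{\pm1\}^d$, the reward $r_\sigma$ equals $1$ at the states $z_{i,\sigma_i}$ at steps $h>H_0$, and $0$ elsewhere. Pulling no arm has value $0$. Pulling arm $x$ has value

$$
\frac{H-H_0}{2}\left(1+\frac\beta d\langle\theta_x,\sigma\rangle\right).\tag{7}
$$

A policy *favors* an arm if it pulls that arm with probability greater than $1/2$. This property does not depend on $\theta$, and a policy favors at most one arm.

### C.2 Parameters

Let $\ell=\min\{L,n'\}$, so that $\ell\ge2$ and $\ell\ge\bar L/32$. Let $g=48\gamma$ and $q=9\delta\le1/2$. Define

$$
\alpha^2=C_2\left(\frac{K+N+Sn}{Snb}+\frac{\ln n}{S}\right),\qquad \beta=\frac g\alpha,\qquad J=\max\left\{1,\left\lceil\frac{150g^2N}{\ell}\right\rceil\right\}.
$$

**Lemma C.1.** *The constants $C_2,c,C$ can be chosen so that*

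$$
\alpha\le\tfrac14,\qquad \beta\le\tfrac12,\qquad J\le M,\qquad n'e^{-\alpha^2d/128}\le\tfrac1{50},
$$

$$
4\beta^2(K+N)+qJd\alpha^2\le n'd/100 .
$$

*Proof.* We have

$$
\beta^2\le\frac{48^2}{C_2}\cdot\frac{Sn}{K+N+Sn},\qquad \alpha^2d\ge\frac{C_2}{8}\ln n,\qquad n'd\ge\frac{Sn}{256}.
$$

A large $C_2$ therefore gives $\beta\le1/2$, the exponential bound, and $4\beta^2(K+N)\le n'd/200$. Fix this $C_2$, and then take $c$ small and $C$ large.

Since (1) fails, $\alpha^2\le C_2(c+c^2+1/C)\le1/16$. Since (2) fails, $150g^2N/\ell\le M$, so $J\le M$.

It remains to show $qJ\alpha^2\le n'/200$. If $J=1$, this holds because $q\alpha^2\le1/32$ and $n'\ge7$. Otherwise $J=O(N/(b\bar L))$, and

$$
qJ\alpha^2=O\!\left(\frac{\delta N(K+N+Sn)}{S\bar Lnb^2}+\frac{\delta N\ln n}{S\bar Lb}\right).
$$

Since (3) fails, the first term is $O(cn)$, and $N\le nb\sqrt{cS\bar L/\delta}$. The second term is then $O(\sqrt c\,n\ln n/\sqrt S)=O(\sqrt c\,n)$. A small enough $c$ completes the proof. ∎

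### C.3 The designer

The designer posts $J$ blocks, each consisting of $\lfloor M/J\rfloor$ copies of one task. These blocks contain at least $M/2$ tasks. Any remaining tasks have zero reward.

Let $\mathcal F_j$ contain everything the learner has seen before block $j$, its past random choices, and the labels $X$ (defined next) of the earlier blocks. Write $\bar\theta=\mathbb E[\theta\mid\mathcal F_j]$. Block $j$ is generated as follows.

1. Draw a uniformly random set $\mathcal T$ of $\ell$ arms. The menu consists of $\ell$ deterministic policies, one pulling each of these arms.
2. With probability $1-q$, set $X=0$ and draw $\sigma$ uniformly.
3. Otherwise draw $X$ uniformly from $\mathcal T$. Given $\theta$, $\mathcal F_j$ and $X$, draw the coordinates of $\sigma$ independently with
$$
\Pr[\sigma_i=\xi]=\tfrac12\big(1+\xi\alpha(\theta_{X,i}-\bar\theta_{X,i})\big).\tag{8}
$$
4. Post the reward $r_\sigma$.

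The designer can compute $\bar\theta$ from the trajectories and its own earlier choices. For each fixed $\theta$ it is therefore a valid designer.

The likelihood of each transition, and each factor (8), depends on at most one coordinate of $\theta$. The learner's choices contribute no further dependence on $\theta$. Hence the posterior of $\theta$, given the observations and labels so far, is always a product distribution.

In particular, given $\mathcal F_j$, $\mathcal T$ and any value of $X$, the coordinates of $\sigma$ are independent with mean zero. Thus

$$
\sigma\text{ is uniform and independent of }(\mathcal F_j,\mathcal T,X).\tag{9}
$$

We will also use the following identity. If the law of a sign $\vartheta$ with mean $m$ is reweighted by $1+a\vartheta$, where $|a|<1$, then its new mean $m'$ satisfies

$$
|m'-m|=\frac{|a|(1-m^2)}{1+am}\le\frac{|a|}{1-|a|}.\tag{10}
$$

### C.4 The planted arm is best

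**Lemma C.2.** *In every block, conditioned on $X\ne0$, with probability at least $24/25$ the value of arm $X$ exceeds that of every other arm by at least $3\epsilon$.*

*Proof.* Follow the posterior mean of $\theta$ in the filtration that reveals each label before its reward. This is a bounded martingale starting at zero.

A pull changes one coordinate, by at most $2\beta$ according to (10). A reward drawn from (8) changes coordinate $(X,i)$ by exactly $\alpha\sigma_i(1-\bar\theta_{X,i}^2)$, for each $i$. Nothing else changes the mean. Martingale increments are orthogonal, so at the start of any block

$$
\mathbb E\sum_x\|\bar\theta_x\|_2^2\le4\beta^2(K+N)+qJd\alpha^2\le\frac{n'd}{100}.
$$

Given $X\ne0$, the arm $X$ is uniform over all arms and independent of $\mathcal F_j$. By Markov's inequality, $\|\bar\theta_X\|_2^2\le d/2$ with probability at least $49/50$.

Condition on $\mathcal F_j$ and on such an $X$. The products $\theta_{X,i}\sigma_i$ are independent signs with means $\alpha(1-\bar\theta_{X,i}^2)$, which sum to at least $\alpha d/2$. For $x\ne X$, the vector $\sigma$ is uniform and independent of $\theta_x$. By Hoeffding's inequality, except with probability $n'e^{-\alpha^2d/128}\le1/50$,

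$$
\langle\theta_X,\sigma\rangle\ge\frac{3\alpha d}{8}\qquad\text{and}\qquad\langle\theta_x,\sigma\rangle\le\frac{\alpha d}{8}\quad\text{for all }x\ne X.
$$

By (7), the gap is then at least $(H/4)(\alpha\beta/4)=gH/16=3\epsilon$. ∎

On this event, an answer that does not favor $X$ loses at least $3\epsilon/2$ and fails the task.

### C.5 The planted arm is hard to find

**Lemma C.3.** *Let $N_j$ be the number of episodes played in block $j$. For each task in that block,*

$$
\Pr[\text{the answer favors }X\mid X\ne0]\le\frac1\ell+\sqrt{\frac{6g^2\,\mathbb EN_j}{\ell}} .
$$

*Proof.* Condition on $\mathcal G=(\mathcal F_j,\mathcal T,\sigma)$. By (9), we still have $X=0$ with probability $1-q$, and otherwise $X$ is uniform on $\mathcal T$. For $x\in\mathcal T\cup\{0\}$, let $\mathbb Q_x$ be the law of the block's trajectories and answers given $\mathcal G$ and $X=x$.

Fix $x\in\mathcal T$ and any sequence of observations within the block. The posteriors of $\theta$ under $\mathbb Q_0$ and $\mathbb Q_x$ agree on every arm other than $x$.

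On coordinate $(x,i)$, the second posterior is the first reweighted by (8). That factor is proportional to $1+a\theta_{x,i}$ with $|a|\le\alpha/(1-\alpha)$. By (10), the two posterior means differ by at most $\alpha/(1-2\alpha)\le2\alpha$.

When the posterior means are $m_i$, the next pull of $x$ yields $z_{i,\xi}$ with probability $(1+\xi\beta m_i)/(2d)$. Bounding KL by $\chi^2$, the divergence between the two predictions is at most

$$
\frac{\beta^2(2\alpha)^2}{1-\beta^2}\le6g^2 .
$$

Pulls of other arms contribute nothing. Each episode pulls at most one arm, so the chain rule gives

$$
\sum_{x\in\mathcal T}\mathrm{KL}(\mathbb Q_0\|\mathbb Q_x)\le6g^2\,\mathbb E_{\mathbb Q_0}N_j .
$$

An answer favors at most one arm. By Pinsker's and Jensen's inequalities,

$$
\frac1\ell\sum_{x\in\mathcal T}\mathbb Q_x[\text{the answer favors }x]\le\frac1\ell+\sqrt{\frac{3g^2\,\mathbb E_{\mathbb Q_0}N_j}{\ell}} .
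$$

Finally, $\mathbb E_{\mathbb Q_0}N_j\le2\,\mathbb E[N_j\mid\mathcal G]$ because $q\le1/2$, and $\mathcal G$ is independent of the event $\{X\ne0\}$. Average over $\mathcal G$ and apply Jensen's inequality again. ∎

### C.6 Proposition 3.2 proof

We have $\sum_j\mathbb EN_j\le N$. The average over blocks of the bound in Lemma C.3 is therefore at most

$$
\frac12+\sqrt{\frac{6g^2N}{J\ell}}\le\frac12+\frac15 .
$$

Combine this with Lemma C.2. Averaged over the tasks in the blocks, the probability of failure given $X\ne0$ is at least $1-\frac12-\frac15-\frac1{25}>\frac14$.

The expected number of failed tasks is thus at least

$$
\frac M2\cdot q\cdot\frac14=\frac{9\delta M}{8}>\delta M,
$$

a contradiction. ∎

## D Proofs of the corollaries

### D.1 Corollary 3.3 proof

In the sufficiency statements below, (1)–(3) are read with suitable polylogarithmic factors in place of $c$.

Condition (1) is sufficient by Theorem 2.1: split the reward-free episodes between pretraining and the first task. Condition (2) is sufficient by solving each task separately, using Monte Carlo evaluation of the menu if $L\le n$ and Theorem 2.2 otherwise.

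**(a)** Suppose $\bar L\ge\delta S$, which holds when $L\ge S$. Then (3) implies that either $(K+N)^2$ or $N\cdot Sn$ is at least of order $(Snb)^2$. Since $b\ge1$, either possibility gives (1) up to the factors we ignore. Necessity now follows from Proposition 3.2.

**(b)** If $K+N$ is below a small constant times the displayed quantity, then (1)–(3) all fail. Conversely, the first and last terms are achieved by the two strategies above. The middle terms are achieved by Proposition 3.1 when $L\le\delta S$. Otherwise they are at least the last term.

**(c)** It remains to treat (3) when $L\le\delta S$ and (1) fails. One of $N^2$, $N\cdot Sn$ and $NK$ is at least a third of the right side of (3). In the first two cases, apply the first bound of Proposition 3.1. In the third, apply its second bound with pretraining size $\min\{K,Snb\}$. This is within a polylogarithmic factor of $K$, because (1) fails. ∎

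### D.2 Corollary 3.4 proof

For the upper bound, restart the algorithm of Theorem 2.2 at every reward change, using the doubling trick for the unknown segment lengths. The Cauchy–Schwarz inequality gives total regret $\widetilde O(\sqrt{MSAH^3T})$.

For the lower bound, take an online algorithm with worst-case expected regret $\mathrm{Reg}$. Run it for $T'=\lfloor T/M\rfloor$ episodes on each of $M$ tasks, and answer each task with the uniform mixture of the policies played on it. By Markov's inequality, this learner fails at most $\mathrm{Reg}/(T'\epsilon)$ tasks in expectation.

Set $L=\infty$, $\delta=1/18$ and $\epsilon=H\sqrt{cMn/T}$. The assumption on $T$ gives $\epsilon\le cH$. Since $T=cMnb$ and $M\le S\le n$, the pair $(0,T)$ violates (1)–(3) and is not achievable. Hence

$$
\mathrm{Reg}>\delta MT'\epsilon=\Omega\big(\sqrt{MSAH^3T}\big).\qquad∎
$$
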